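\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\prot}{\textsc{Pro}\textsuperscript{2}}

\title{An Elementary Analysis of Few-shot Adaptation\\ By Comparison with the All-Ones Probe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MixPro adapts to a distribution shift by fitting a linear probe to mixtures of source and target embeddings. The main theorem of \citet{xue} separates it from the projection method \prot\ in a model with noise level $\sigma$ and $m$ target examples. We give a short proof of this separation. For \prot, deleting one coordinate shows that the test loss is always at least $1/2$. For MixPro, we compare the fitted probe with the all-ones probe, using three scalar tail bounds and no matrices. The root test loss is at most $\sigma+O(\sigma^3+\sigma\log m/m)$, which improves the dependence on $m$. The published bound has no $\sigma^3$ term and, read literally, fails for some mixing weights when $\sigma$ decays slowly. We give a counterexample and prove that bound in exactly the cases where it is true. We also derive the closed-form loss under subpopulation shift without inverting a block matrix.
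\end{abstract}

\section{Introduction}

A probe trained on a handful of target examples tends to fit their noise, so it is natural to draw on source data as well. \prot\ \citep{chen} uses the source to choose a projection and then fits the projected target data. MixPro \citep{xue} fits weighted averages of source and target embeddings that share a label.

Theorem 5.1 of \citet{xue} compares the two in a model where a feature that predicts the target label is pure noise in the source. It states that, if $\sigma=o(1)$ and the mixing weight $s$ stays away from $0$ and $1$, then with high probability \prot\ has test loss at least $0.5-o(1)$, while the MixPro probe $w^*$ has test loss
\begin{equation}\label{eq:published}
L(w^*)\le\Big(\sigma+O\big(\sqrt{\log m/m}\big)\Big)^2=o(1).
\end{equation}
The original proof writes both estimators in closed form and controls the random matrices in these formulas.

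In this work, we prove the separation without computing either estimator. Firstly, we show that the loss of \prot\ is at least $1/2$ for every sample. Secondly, we show that $\sqrt{L(w^*)}\le\sigma+O(\sigma^3+\sigma\log m/m)$. The complete proof of both claims is Appendix~\ref{app:main}.

The $\sigma^3$ term is a necessary correction. Our bound implies \eqref{eq:published} whenever $\sigma=O((\log m/m)^{1/6})$. For larger $\sigma=o(1)$, a separate calculation decides when the inequality in \eqref{eq:published} holds. For instance, it holds for all $s\ge1/2$ and is false for $s=1/3$, $\sigma=1/\log m$. The conclusion $L(w^*)=o(1)$ is true in all cases.

Finally, we give a short proof of the other theorem of \citet{xue}, their Theorem 5.3 on subpopulation shift.

\section{Related Work}

\textbf{Few-shot adaptation.} The closest work is \citet{xue}, and we know of no proofs of its theorems other than the original ones. The models and the subpopulation formula are theirs. So is the explanation that \prot\ fails by discarding the third feature, which we turn directly into a proof. The all-ones vector also occurs in their argument, as the solution of a linear system. \citet{goswami} and \citet{li} analyze mixtures of text and image prototypes, which is a different estimator.

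\textbf{Least squares and mixing.} Comparing the objective at the minimizer with its value at a reference point is the classical \emph{basic inequality} \citep[Chapter 13]{wainwright}. The view of input noise as a quadratic penalty appears in \citet{bishop}, and \citet{carratino} give related expansions of the Mixup loss. We use both ideas and claim no novelty for them.

\textbf{High-dimensional noise.} \citet{sagawa} observe that nearly orthogonal noise vectors let a linear model adjust each training prediction separately, at a cost in norm. \citet{kobak} show that many random covariates act as a ridge penalty. Our treatment of subpopulation shift applies this idea to the mixed data.

\section{Problem Formulation}

Labels $y$ are uniform on $\{-1,1\}$, and a probe $w\in\R^d$ has loss $(w^\top z-y)^2$ on an embedding $z$. We work with the signed embedding $x=yz$, so the loss is $(w^\top x-1)^2$. In both models below, $x$ is independent of $y$. We write $L(w)$ for the expected loss on the target distribution.

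There are $n$ source examples $(x_i,y_i)$ and $m$ target examples $(x'_j,y'_j)$, drawn independently. Our proofs also apply when the target labels are fixed and balanced. Throughout, $a=1-s$.

\textbf{MixPro} pairs each $i$ with an independent, uniformly chosen index $j_i$ satisfying $y'_{j_i}=y_i$. It then minimizes the average loss of the points $ax_i+sx'_{j_i}$. Given the target sample, $j_i$ is independent of $x_i$ and equals $j$ with probability
\[
\pi_j=\frac{1}{2\,\#\{k:y'_k=y'_j\}}.
\]

\textbf{\prot}, as formalized by \citet{xue}, builds a matrix $\Pi^*$ one column at a time. Each column minimizes the source loss subject to being orthogonal to the earlier columns. The final probe is $\Pi^*u$, with $u$ fitted on the target sample.

\section{Comparing Probes Instead of Solving for Them}

\textbf{Challenges \& considerations.} The closed form of $w^*$ contains the inverse of a random second-moment matrix. The original proof therefore computes the mean of this matrix, invokes matrix concentration and a perturbation theorem for inverses, and solves the noiseless system. For \prot, it computes every column of $\Pi^*$ and applies concentration again to locate the fitted probe.

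\textbf{Key idea.} In the model of Section~\ref{sec:dg}, the noiseless part of each signed embedding is a basis vector. The noiseless part of a mixture thus has coordinates summing to one, and the all-ones probe fits it exactly. The minimizer fits the mixed data at least as well as this probe. Three kinds of mixtures then pin down its three coordinates, one after another. For \prot, we only need to know that one coordinate is zero.

\section{Theoretical Analysis}

\subsection{A case study of domain generalization: separating MixPro from \prot}\label{sec:dg}

Let $v_1,v_2,v_3$ be orthonormal, and write $w_k=w^\top v_k$. The signed embeddings are
\begin{align*}
\text{source:}\quad&x=V+\xi v_3,&&V\text{ uniform on }\{v_1,v_2\},\\
\text{target:}\quad&x'_j=V_j+\xi_jv_1,&&V_j\text{ uniform on }\{v_2,v_3\},
\end{align*}
with independent centered Gaussian noises of standard deviation $\sigma>0$. As in \citet{xue}, we take $n=\infty$, meaning that averages over the source are replaced by expectations. The source and target losses are
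\begin{align}
L_{\rm src}(w)&=\tfrac12(w_1-1)^2+\tfrac12(w_2-1)^2+\sigma^2w_3^2,\label{eq:src}\\
L(w)&=\sigma^2w_1^2+\tfrac12(w_2-1)^2+\tfrac12(w_3-1)^2.\label{eq:tgt}
\end{align}
Fix $\epsilon\in(0,1/2)$ and $K>0$, and put $t=\sqrt{\log m/m}$. In this subsection and its proofs, implied constants depend only on $\epsilon$ and $K$.

\begin{theorem}\label{thm:main}
Let $0<\sigma\le1$ and $\epsilon\le s\le1-\epsilon$.

(1) For every target sample and every $u$, \prot\ satisfies $L(\Pi^*u)\ge1/2$.

(2) With probability $1-O(m^{-K})$, the MixPro probe satisfies
\[
L(w^*)\le\Big(\sigma+O\Big(\sigma^3+\sigma\frac{\log m}{m}\Big)\Big)^2.
\]
In particular, $L(w^*)=o(1)$ if $\sigma=o(1)$, and \eqref{eq:published} holds if $\sigma^3=O(t)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\textbf{The necessity of the $\sigma^3$ term.} Appendix A.2.1 of \citet{xue} bounds a matrix perturbation by $O(\sigma t)$. That perturbation contains the deterministic matrix $\sigma^2\operatorname{diag}(s^2,0,a^2)$, which is $O(\sigma t)$ only when $\sigma=O(t)$. The next result measures the effect of this matrix and settles \eqref{eq:published} in the remaining range of $\sigma$. Theorem~\ref{thm:main} does not depend on it.

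\begin{proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, let $R(s,\sigma)$ be the root test loss of MixPro trained on the full target distribution. With probability $1-O(m^{-K})$,
\[
\sqrt{L(w^*)}=R(s,\sigma)+O(\sigma t).
\]
Moreover, $R(s,\sigma)=\sigma+\tfrac12\kappa(s)\sigma^3+O(\sigma^5)$ for an explicit rational function $\kappa$, with $\kappa(s)\le-1$ for $s\ge1/2$ and $\kappa(1/3)=622/9$.
\end{proposition}

See Appendix~\ref{app:sharp} for the proof. Thus, for $\sigma=o(1)$, the bound \eqref{eq:published} holds with high probability if and only if the deterministic inequality $R(s,\sigma)\le\sigma+O(t)$ holds. This is always the case for $s\ge1/2$. For $s=1/3$ it is the case exactly when $\sigma^3=O(t)$, so $\sigma=1/\log m$ is a counterexample.

\subsection{A case study of subpopulation shift: reduction to two variables}

Here a signed embedding is $(f,\zeta)\in\R^2\times\R^{d-2}$, with independent coordinates. The first coordinate of $f$ is the core feature, with law $\mathcal N(1,\sigma_1^2)$. The second is a spurious sign, with mean $\beta=2p_{\rm spu}-1$ in the source and mean $0$ in the target. The noise is $\zeta\sim\mathcal N(0,\frac{rm}{d-2}I)$. MixPro is trained with the penalty $\lambda\|w\|^2$. Following Assumption 5.2 of \citet{xue}, we let $m\to\infty$, $m/d\to0$ and $d/n\to0$, with $r,\lambda,\sigma_1>0$, $\beta$ and $s\in[0,1]$ fixed.

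The noise coordinates give the probe one adjustable offset per target example. Optimizing an offset multiplies the corresponding squared residual by about $q=\lambda/(\lambda+s^2r)$, and leaves a problem in two variables.

\begin{theorem}\label{thm:sub}
Let $\Lambda_1=\lambda+\sigma_1^2(a^2+qs^2)$, $\Lambda_2=\lambda+a^2(1-\beta^2)+qs^2$, and
\[
(\theta_1^\circ,\theta_2^\circ)=\frac{q\,(\Lambda_2,\ a\beta\Lambda_1)}{\Lambda_1\Lambda_2+q\Lambda_2+qa^2\beta^2\Lambda_1}.
\]
Then $L(w^*)\to(\theta_1^\circ-1)^2+(\theta_2^\circ)^2+\sigma_1^2(\theta_1^\circ)^2$ in probability.
\end{theorem}

This is the formula of \citet{xue}, whose constants are $\psi_1=\Lambda_1+q$, $\psi_2=qa\beta$ and $\psi_3=\Lambda_2+qa^2\beta^2$. The proof is in Appendix~\ref{app:sub}.

\section{Conclusion}

The separation between MixPro and \prot\ follows from two facts: the all-ones probe fits every noiseless mixture, and the source loss only penalizes the third coordinate. Arguing from these facts removes the matrix analysis and improves the dependence on $m$. It also exposes a term of order $\sigma^3$ that any bound valid for all mixing weights must include.

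\appendix
\section{Theoretical Analysis}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Analysis of MixPro}\label{app:mix}

\textbf{Notations.} Only $w_1,w_2,w_3$ affect the losses, so we work in $\R^3$. We may assume that $m$ is large. Put $\one=(1,1,1)$ and $\Delta=w-\one$. Let $J$ have law $\pi$, and let $\E$ average over $V,\xi,J$ with the target sample fixed.

The noiseless mixture $S=aV+sV_J$ satisfies $\one^\top S=1$. The residual of $w$ on a mixed point is therefore $\Delta^\top S+s\xi_Jw_1+a\xi w_3$. Since $\xi$ is centered and independent of the rest, the training loss is
\begin{equation}\label{eq:F}
F(w)=\E(\Delta^\top S)^2+2sw_1\Delta^\top g+s^2\tau^2w_1^2+a^2\sigma^2w_3^2,
\qquad g=\E[\xi_JS],\quad\tau^2=\E\xi_J^2.
\end{equation}

\textbf{The sample.} With probability $1-O(m^{-K})$, the following hold.
\begin{itemize}
\item[(i)] Each label, and each of $v_2,v_3$, occurs at least $m/4$ times in the target sample, by Hoeffding's inequality. Hence $1/(2m)\le\pi_j\le2/m$.
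\item[(ii)] $\tau^2\le\frac2m\sum_j\xi_j^2\le8\sigma^2$. Indeed, $\exp(\sum_j\xi_j^2/4\sigma^2)$ has mean $2^{m/2}$, so it exceeds $e^m$ with probability at most $(\sqrt2/e)^m$.
\item[(iii)] $\|g\|_1\le6\sqrt K\sigma t$. Indeed, given the labels and the $V_j$, each coordinate of $g$ is a centered Gaussian with variance at most $\sigma^2\sum_j\pi_j^2\le2\sigma^2/m$.
\end{itemize}
Fix such a sample. Take $w=w^*$, and put $Q=\E(\Delta^\top S)^2$ and $D=\max_k|\Delta_k|$.

\textbf{Three mixtures control $\Delta$.} By (i), $S$ takes each of the values $v_2$, $av_1+sv_2$ and $av_2+sv_3$ with probability at least $1/16$. So each of
\[
|\Delta_2|,\qquad|a\Delta_1+s\Delta_2|,\qquad|a\Delta_2+s\Delta_3|
\]
is at most $4\sqrt Q$. Since $\epsilon\le a,s\le1$, the triangle inequality gives
\begin{equation}\label{eq:lower}
\epsilon D\le8\sqrt Q.
\end{equation}

\textbf{Comparison with $\one$.} Insert \eqref{eq:F} into $F(w^*)\le F(\one)$, and use $|w_1|\le1+D$ and $1-w_k^2\le2D$. With \eqref{eq:lower} and (ii), this gives
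\[
\frac{\epsilon^2D^2}{64}\le Q\le2\|g\|_1(D+D^2)+18\sigma^2D.
\]
By (iii), $2\|g\|_1\le\epsilon^2/128$ for large $m$. Moving the $D^2$ term to the left yields
\begin{equation}\label{eq:D}
D=O(\|g\|_1+\sigma^2)=O(\sigma t+\sigma^2).
\end{equation}
Finally, \eqref{eq:tgt} gives $L(w^*)\le\sigma^2(1+D)^2+D^2=\sigma^2\big(1+O(\sigma^2+t^2)\big)$, which proves (2).

\subsubsection{Analysis of \prot}

Suppose that some column of $\Pi^*$ has a nonzero $v_3$-component, and take the first such column. Delete that component. The column stays orthogonal to the earlier ones, because they have no $v_3$-component, and its source loss \eqref{eq:src} strictly decreases. This contradicts its optimality. Hence every $w=\Pi^*u$ has $w_3=0$, and \eqref{eq:tgt} gives $L(w)\ge1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\textbf{Passing to the population.} Let $M$ be the value of $\E SS^\top$ when $V_J$ is exactly uniform, and let $B=\operatorname{diag}(s^2,0,a^2)$. The population version of \eqref{eq:F} is
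\[
F^\circ(w)=\Delta^\top M\Delta+\sigma^2w^\top Bw.
\]
Let $w^\circ$ be its minimizer, so that $R=\sqrt{L(w^\circ)}$. The argument for \eqref{eq:lower} applies to $Q=\Delta^\top M\Delta$ for any $\Delta$. Hence $M^{-1}$ and $(M+\sigma^2B)^{-1}$ have norm $O(1)$.

Condition on the labels. By Hoeffding's inequality and \citet[Lemma 1]{lm}, each of
\[
\Big|\sum_{j:V_j=v_2}\pi_j-\tfrac12\Big|\le\|\pi\|_2\sqrt{\ell/2},
\qquad
\Big|\frac{\tau^2}{\sigma^2}-1\Big|\le2\|\pi\|_2\sqrt\ell+2\|\pi\|_\infty\ell
\]
fails with probability at most $2e^{-\ell}$. Take $\ell=K\log m$ and assume (i)--(iii) as well. Then $\E SS^\top=M+O(t)$ and $\tau^2=\sigma^2+O(\sigma^2t)$. Since $\nabla F(w^*)=0$, equations \eqref{eq:F} and \eqref{eq:D} give
\[
2(M+\sigma^2B)(w^*-w^\circ)=\nabla(F^\circ-F)(w^*)=O(tD+\|g\|_1+\sigma^2t)=O(\sigma t).
\]
By \eqref{eq:tgt}, $\sqrt L$ is $1$-Lipschitz, so $\sqrt{L(w^*)}=R+O(\sigma t)$.

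\textbf{Expansion in $\sigma$.} We have $(M+\sigma^2B)(w^\circ-\one)=-\sigma^2B\one$. Therefore $w^\circ=\one-\sigma^2h+O(\sigma^4)$, where $Mh=B\one$. By \eqref{eq:tgt},
\[
R^2=\sigma^2+\kappa\sigma^4+O(\sigma^6),\qquad\kappa=-2h_1+\tfrac12(h_2^2+h_3^2).
\]
Taking square roots gives the stated expansion.

To find $h$, use the coordinates $\alpha=(h_1-h_2)/2$, $\gamma=(h_3-h_2)/2$ and $\mu=h_2+a\alpha+s\gamma$. In the population, $h^\top S=\mu\pm a\alpha\pm s\gamma$ with independent uniform signs. Thus
\[
h^\top Mh=\mu^2+a^2\alpha^2+s^2\gamma^2,\qquad
h_1=\mu+(1+s)\alpha-s\gamma,\qquad
h_3=\mu-a\alpha+(1+a)\gamma.
\]
The vector $h$ minimizes $h^\top Mh-2(s^2h_1+a^2h_3)$, which separates in these coordinates and gives
\[
\mu=a^2+s^2,\qquad\alpha=\frac{s^2(1+s)}{a^2}-a,\qquad\gamma=\frac{a^2(1+a)}{s^2}-s.
\]

\textbf{The sign of $\kappa$.} At $s=1/3$ we get $h=(-2,-\frac43,\frac{34}3)$, and so $\kappa=622/9$.

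For $s\ge1/2$ we have $\alpha\ge1\ge|\gamma|$ and $0\le\mu\le1$. Put $\delta=\alpha-\gamma\ge0$. Then $a^2\delta\le s^2(1+s)+a^2s=s(s+\mu)\le2s$, and
\begin{align*}
\kappa&=-2(\mu+\alpha+s\delta)+\gamma^2+(\mu-a\delta)^2\\
&\le(\mu^2-2\mu)+(\gamma^2-2\alpha)+\delta(a^2\delta-2s)\le-1.
\end{align*}
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sub}}\label{app:sub}

\textbf{Notations.} All limits are in probability. Write $w=(\theta,u)\in\R^2\times\R^{d-2}$, and let $\bar f=(1,\beta)$ be the source mean of $f$. Put
\[
e_i=a\,\theta^\top(f_i-\bar f),\qquad\rho_j=\theta^\top(a\bar f+sf'_j)-1.
\]
The training objective is
\[
H(\theta,u)=\frac1n\sum_i\big(\rho_{j_i}+e_i+su^\top\zeta'_{j_i}+au^\top\zeta_i\big)^2+\lambda\|\theta\|^2+\lambda\|u\|^2.
\]
Let $n_j$ count the indices $i$ with $j_i=j$, and let $\bar e_j$ be the mean of $e_i$ over them (zero if $n_j=0$). Put $\nu_j=mn_j/n$.

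\textbf{Eliminating the noise coordinates.} For $N\ge k$, all singular values of an $N\times k$ standard Gaussian matrix lie within $2\sqrt k$ of $\sqrt N$, with probability at least $1-2e^{-k/2}$ \citep[Corollary 5.35]{vershynin}. We apply this twice.

For the source noise it gives $\frac1n\sum_i(u^\top\zeta_i)^2\le O(m/d)\|u\|^2$ for all $u$. As $H\ge\lambda\|u\|^2$, the triangle inequality shows that dropping the terms $au^\top\zeta_i$ changes $H$ by a factor $1+o(1)$, uniformly in $w$.

For the target noise it shows that the Gram matrix of the $\zeta'_j$ has all eigenvalues $(1+o(1))rm$. So the offsets $b_j=u^\top\zeta'_j$ can be prescribed freely, and the least $\|u\|^2$ achieving them is $(1+o(1))\|b\|^2/(rm)$.

Hence $G(\theta)=\min_uH(\theta,u)$ equals $1+o(1)$ times
\begin{equation}\label{eq:G}
\lambda\|\theta\|^2+\frac1n\sum_i(e_i-\bar e_{j_i})^2+\frac1m\sum_j\min_{b_j}\Big[\nu_j(\rho_j+\bar e_j+sb_j)^2+\frac\lambda r b_j^2\Big].
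\end{equation}
The $j$th minimum is $\varphi(\nu_j)(\rho_j+\bar e_j)^2$, where $\varphi(\nu)=\lambda\nu/(\lambda+s^2r\nu)$. On $[0,\infty)$ this function is $1$-Lipschitz, with $\varphi(\nu)\le\nu$ and $\varphi(1)=q$.

\textbf{The limit.} Fix $\theta$. The $e_i$ and $\rho_j$ are independent of the labels and of the pairing. The $e_i$ are i.i.d.\ and centered, so $\frac1m\sum_j\nu_j\bar e_j^2$ has mean at most $(m/n)\Var e_1\to0$. We may therefore drop the $\bar e_j$ from both sums in \eqref{eq:G}, by the triangle inequality.

The target class proportions tend to $1/2$, so $\max_j|m\pi_j-1|\to0$. Given the target labels, $n_j$ is binomial with parameters $n$ and $\pi_j$. The conditional mean of $|\nu_j-1|$ is thus at most $|m\pi_j-1|+m\sqrt{\pi_j/n}$, which tends to $0$ uniformly in $j$. By independence and Markov's inequality, $\frac1m\sum_j|\varphi(\nu_j)-q|\rho_j^2\to0$. The law of large numbers now gives
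\[
G(\theta)\to\lambda\|\theta\|^2+\Var e_1+q\,\E\rho_1^2
=q(\theta_1+a\beta\theta_2-1)^2+\Lambda_1\theta_1^2+\Lambda_2\theta_2^2.
\]
The limit is strictly convex, and its gradient vanishes at $\theta^\circ$. Since $G$ is a quadratic polynomial in two variables, pointwise convergence implies convergence of its coefficients. Its minimizer $\theta^*$ therefore tends to $\theta^\circ$.

\textbf{The test loss.} We have
\[
L(w^*)=(\theta_1^*-1)^2+(\theta_2^*)^2+\sigma_1^2(\theta_1^*)^2+\frac{rm}{d-2}\|u^*\|^2.
\]
The last term tends to zero, because $\lambda\|u^*\|^2\le H(0,0)=1$ and $m/d\to0$. \qed

\end{document}
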